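\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newcommand{\cG}{\mathcal{G}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\ve}{\varepsilon}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\prox}{\operatorname{prox}}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title{The Optimal Complexity of Stochastic Block-coordinate Proximal Newton Methods for Nonconvex Composite Minimization}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
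\maketitle

\begin{abstract}
This paper determines, up to absolute constants, how many block evaluations are needed to find an $\ve$-stationary point of the sum of a nonconvex function with Lipschitz gradient and Hessian and a block-separable convex function. One evaluation returns the value of the smooth part, together with its gradient and Hessian restricted to a fraction $p$ of the groups of variables. The stochastic block-coordinate proximal Newton method of Zhu and Qian has the guarantee $\mathcal{O}(p^{-1}\ve^{-2})$. We show that, as soon as a block contains two groups, the optimal dimension-free complexity is
$\Theta(\min\{p^{-1}\ve^{-2},\,p^{-2}+(p\ve)^{-3/2}\})$.
The faster rate is attained by a proximal Newton method that reuses an assembled Hessian and samples one gradient block per iteration. The lower bound holds for all randomized methods and all rules for selecting blocks, already under box constraints. It also shows that composite problems are strictly harder than smooth ones, for which $p^{-3/2}$ can be replaced by $p^{-4/3}$. Finally, we prove superlinear convergence of the method over its cycles, without a greedy sampling condition.
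\end{abstract}

\noindent\textbf{Keywords:} stochastic block-coordinate method, proximal Newton method, nonconvex composite optimization, oracle complexity

\noindent\textbf{MSC Classification:} 49M15, 65K05, 90C26, 90C60

\section{Introduction}\label{sec:intro}

In this paper, we study block-coordinate second-order methods for the composite problem
\begin{equation}\label{eq:ncp}
\min_{x\in\R^n}\varphi(x):=f(x)+g(x),
\end{equation}
where $f$ is smooth and possibly nonconvex, and $g$ is convex and possibly nonsmooth. Such methods evaluate the derivatives of $f$ only on a block of the variables. Their progress is measured by
\[
\cG(x):=x-\prox_g(x-\nabla f(x))\qquad\text{or}\qquad \cR(x):=\dist(0,\nabla f(x)+\partial g(x)).
\]
The second measure is the stronger one, and we call $x$ \emph{$\ve$-stationary} if $\cR(x)\le\ve$.

The complexity of randomized first-order block methods was analyzed in~\cite{N12,RT14} for convex problems and in~\cite{PN15} for nonconvex ones. Lee and Wright~\cite{LW20} allowed variable metrics and inexact subproblems. Zhu and Qian~\cite{ZQ24} introduced a stochastic block-coordinate proximal Newton method (SBCPNM). If every coordinate is sampled with probability at least $p_{\min}$, their global theorems~\cite[Theorems 10 and 11]{ZQ24} give
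\begin{equation}\label{eq:old}
\min_{k\le K}\E\|\cG(x^k)\|^2=\mathcal{O}\big(1/(p_{\min}K)\big).
\end{equation}
This is the complexity $\mathcal{O}(p_{\min}^{-1}\ve^{-2})$ of first-order methods. They also state superlinear rates under a greedy sampling condition, which requires the block to carry a fixed share of $\|\cG\|$.

In the full space, cubic regularization attains the optimal complexity $\Theta(\ve^{-3/2})$~\cite{NP06,CDHS20}. The bounds for its block-coordinate versions lose this exponent. They are $\mathcal{O}(\ve^{-3})$ for cyclic selection~\cite{AABMM22} and $\mathcal{O}(\ve^{-2})$ for greedy selection~\cite{C24}. The bound of Zhao et al.~\cite{ZLD25} for random blocks of a fixed size contains an $\ve^{-2}$ term unless the block is the whole space.

A related line of work charges $\bar d$ gradients for one Hessian. Doikov et al.~\cite{DCJ23} reuse each Hessian and pay $\mathcal{O}(\bar d+\bar d^{1/2}\ve^{-3/2})$ gradients; see~\cite{DG23} for composite problems. For $g=0$, Adil et al.~\cite{ABSZ25} and Chen et al.~\cite{CLLZ26} lowered $\bar d^{1/2}$ to $\bar d^{1/3}$, and Wu et al.~\cite{W26} proved matching lower bounds for the trade-off between gradients and Hessians. For constrained problems, Hamaguchi et al.~\cite{HMT26} showed that deterministic first-order methods need $\Omega(\ve^{-2})$ gradients even if $f$ is quadratic. These results leave open how much Hessian blocks can help in Problem~\eqref{eq:ncp}. We answer this question under the following assumption.

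\begin{assumption}\label{as:main}
\begin{itemize}
\item[(i)] $f:\R^n\to\R$ is twice continuously differentiable, $\nabla f$ is $L_g$-Lipschitz, and $\nabla^2f$ is $L_C$-Lipschitz, where $L_g,L_C>0$.
\item[(ii)] $g(x)=\sum_{i=1}^{n_l}\psi_i(x_{I_i})$, where the \emph{groups} $I_1,\dots,I_{n_l}$ partition $[n]:=\{1,\dots,n\}$, $n_l\ge2$, and each $\psi_i$ is proper, closed and convex.
\item[(iii)] The starting point satisfies $\varphi(x^0)-\inf\varphi\le\Delta$, and $\{x:\varphi(x)\le\varphi(x^0)\}$ is bounded.
\end{itemize}
\end{assumption}

Fix $s\in[n_l]$ and put $p:=s/n_l$. A \emph{block} is a union of $s$ groups. A \emph{call} at a point $x\in\R^n$ and a block $S$ returns
\[
f(x),\qquad \nabla f(x)_S,\qquad \nabla^2f(x)_S,
\]
where the subscript selects a subvector or a principal submatrix. This is the information that a block proximal Newton step uses. A \emph{block method} knows $g$, the groups, $x^0$ and all constants, and learns about $f$ only through calls. Its points, its blocks and its output are arbitrary measurable functions of the previous answers and a random seed.

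Let $N(\ve)$ be the least number of calls with which some block method returns an $\ve$-stationary point with probability at least $1/2$, on every problem satisfying Assumption~\ref{as:main} with the given $n_l,L_g,L_C,\Delta$. As in~\eqref{eq:old}, the sizes of the groups are unrestricted. We write $\asymp$, $\lesssim$ and $\gtrsim$ for relations that hold up to absolute constants.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ such that the following statements hold whenever $L_g\Delta\ge C\ve^2$.
\begin{itemize}
\item[(i)] If $s\ge2$, then
\[
N(\ve)\asymp\min\left\{\frac{L_g\Delta}{p\,\ve^{2}},\ \frac1{p^{2}}+\frac{\sqrt{L_C}\,\Delta}{(p\,\ve)^{3/2}}\right\}.
\]
\item[(ii)] If $s=1$, then $N(\ve)\asymp L_g\Delta/(p\,\ve^2)$.
\end{itemize}
The lower bounds hold already when $g$ is the indicator function of a box. The upper bounds remain valid for the criterion $\|\cG(x)\|\le\ve$, and so do the lower bounds if $L_g\le1$.
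\end{theorem}

\noindent\textbf{Contribution.}
i) We improve the complexity given by~\eqref{eq:old} from $p^{-1}\ve^{-2}$ to $p^{-2}+(p\ve)^{-3/2}$ for blocks of any fixed size $s\ge2$. The two additional hypotheses, a globally Lipschitz Hessian and $s\ge2$, are both necessary by Theorem~\ref{th:main}. The method combines known ingredients, which are credited in Remark~\ref{rem:credit}.
ii) We prove that no block method does better. This is the main new result. It covers random, cyclic and adaptive blocks, random query points and unlimited memory. It also implies that the $\bar d^{1/3}$ bounds of~\cite{ABSZ25,CLLZ26} have no dimension-free extension to composite problems (Remark~\ref{rem:lazy}).
iii) We show that the same method converges superlinearly over its cycles for every realization of the blocks. For convex problems with a H\"olderian error bound of exponent $q$, the order is $2q$ for all $q\in(1/2,1]$.

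\medskip
\noindent\textbf{Notation and facts.}
$\|\cdot\|$ is the Euclidean norm or the induced operator norm, and $\mathbf 1$ is the all-ones vector. We write $\partial\varphi=\nabla f+\partial g$ and $\mathcal S^*=\{x:\cR(x)=0\}$. The normal cone of a convex set $B$ is $N_B$.

\begin{proposition}\label{prop:res}
Under Assumption~\ref{as:main}, for every $x$ we have
\begin{itemize}
\item[(i)] $\|\cG(x)\|\le\cR(x)$;
\item[(ii)] $\cR(x-\cG(x))\le(1+L_g)\|\cG(x)\|$.
\end{itemize}
\end{proposition}
If $\xi\in\partial\varphi(x)$, then $x=\prox_g(x-\nabla f(x)+\xi)$, so (i) holds because $\prox_g$ is nonexpansive. Statement (ii) follows from $\cG(x)-\nabla f(x)\in\partial g(x-\cG(x))$.

\medskip
\noindent\textbf{Organization.}
Section~\ref{sec:method} describes the method and proves its global and local rates. Section~\ref{sec:lower} constructs the hard problems and proves Theorem~\ref{th:main}. Section~\ref{sec:conc} concludes. A combinatorial lemma is proved in Appendix~\ref{app:exposure}.

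\section{The Stochastic Block Proximal Newton Method with Memory}\label{sec:method}

In this section, we prove the upper bounds. Assumption~\ref{as:main} is in force and $s\ge2$.

\subsection{The method}

We sample as in~\cite[Assumption S1]{ZQ24}.

\begin{assumption}\label{as:S1}
The blocks $S_k$ are drawn independently from a distribution $\mathcal D$ such that $\Prob(i\in S_k)\ge p_{\min}>0$ for all $i\in[n]$.
\end{assumption}

The method runs in cycles. A cycle starts by assembling the Hessian $H$ at an anchor point from its blocks. It then makes $T$ iterations with one call each. Given the iterate $y^k$ and an estimate $v^k$ of $\nabla f(y^k)$, we form the model
\[
q_k(y):=\langle v^k,y-y^k\rangle+\frac12\langle H(y-y^k),y-y^k\rangle+\frac\eta6\|y-y^k\|^3+g(y).
\]
We accept any point $y^{k+1}$, chosen by a deterministic rule, such that
\begin{equation}\label{eq:test}
q_k(y^{k+1})\le q_k(y^k)\quad\text{and}\quad
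\|\varsigma_k\|\le\frac\eta4\|y^{k+1}-y^k\|^2\ \text{ for some }\varsigma_k\in\partial q_k(y^{k+1}).
\end{equation}
A minimizer of $q_k$ exists and passes this test, as does every stationary point of $q_k$ with value at most $q_k(y^k)$. Finding $y^{k+1}$ requires no call. Algorithm~\ref{alg} states the method.

\begin{algorithm}[ht]
\caption{Stochastic block proximal Newton method with memory.}\label{alg}
\begin{algorithmic}[1]
\Require $z^0=x^0$, a distribution $\mathcal D$, an integer $T\ge1$, and $\eta=24L_CT/p_{\min}$.
\For{$j=0,1,\dots$}
\State make calls at $z^j$ until every two groups have appeared in a common block;\label{line:H}
\State set $H=\nabla^2f(z^j)$, $v^0=\nabla f(z^j)$ and $y^0=z^j$;
\For{$k=0,\dots,T-1$}
\State find $y^{k+1}$ satisfying~\eqref{eq:test}, and set $d_k=y^{k+1}-y^k$ and $x^{j,k+1}=y^{k+1}$;
\State sample $S_k$ from $\mathcal D$ and make a call at $(y^{k+1},S_k)$;
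\State set $v^{k+1}_i=\nabla f(y^{k+1})_i$ for $i\in S_k$, and $v_i^{k+1}=(v^k+Hd_k)_i$ for $i\notin S_k$;
\EndFor
\State let $z^{j+1}$ be a point with the least value of $\varphi$ among $y^1,\dots,y^T$.
\EndFor
\end{algorithmic}
\end{algorithm}

\begin{remark}\label{rem:cover}
Line~\ref{line:H} can be carried out in two ways, which give the same iterates.
\begin{enumerate}
\item Split the groups into at most $4/p$ bundles of at most $\lfloor s/2\rfloor$ groups, and make one call for each pair of bundles. This takes at most $8p^{-2}$ calls.
\item Sample from $\mathcal D$. Suppose that every two groups are sampled together with probability at least $p_2>0$. After $k$ calls, some pair is still missing with probability at most $n_l^2e^{-p_2k}$. Hence the expected number of calls is at most $(2+2\ln n_l)/p_2$. For uniformly distributed blocks, $p_{\min}=p$ and $p_2\ge p^2/2$.
\end{enumerate}
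\end{remark}

\begin{remark}\label{rem:credit}
Reusing a Hessian under an enlarged cubic term is the idea of~\cite{DCJ23}, and tests like~\eqref{eq:test} are used for composite problems in~\cite{DG23}. Overwriting sampled coordinates of a gradient estimate comes from~\cite{HMR18}. Correcting the estimate with a Hessian is standard in variance-reduced cubic Newton methods; see~\cite{CJD23}. If all blocks may be chosen at will, the order in Theorem~\ref{th:global}(ii) can also be reached by running a lazy Hessian method on fully assembled gradients. Algorithm~\ref{alg} needs only one sampled block per iteration.

Unlike SBCPNM, Algorithm~\ref{alg} stores an $n\times n$ matrix, and its subproblem involves all variables and may be nonconvex. Our bounds count calls, not arithmetic operations.
\end{remark}

\subsection{Properties of Algorithm~\ref{alg}}

In this subsection, we fix a cycle $j$ and put
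\[
r_k=\|d_k\|,\qquad R_k=\sum_{i<k}r_i,\qquad e_k=\nabla f(y^k)-v^k,\qquad \beta_k=\|e_k\|+L_CR_{k+1}r_k .
\]

\begin{lemma}\label{lem:step}
For $0\le k<T$, the vector $\tilde e_k:=\nabla f(y^{k+1})-v^k-Hd_k$ satisfies $\|e_{k+1}\|\le\|\tilde e_k\|\le\beta_k$, and
\begin{gather}
\varphi(y^{k+1})\le\varphi(y^k)-\frac\eta6r_k^3+\beta_kr_k,\label{eq:descent}\\
\xi_k:=\varsigma_k+\tilde e_k-\frac\eta2r_kd_k\in\partial\varphi(y^{k+1}),\qquad
\cR(y^{k+1})\le\frac{3\eta}4r_k^2+\beta_k.\label{eq:resid}
\end{gather}
\end{lemma}
\begin{proof}
The segment $[y^k,y^{k+1}]$ lies within distance $R_{k+1}$ of $z^j$, so $\|\nabla^2f-H\|\le L_CR_{k+1}$ on it. Hence
\[
\|\nabla f(y^k+td_k)-v^k-tHd_k\|\le\beta_k,\qquad t\in[0,1].
\]
The case $t=1$ bounds $\tilde e_k$, and $e_{k+1}$ is obtained from $\tilde e_k$ by setting the entries in $S_k$ to zero. Integration over $t$ gives
\[
f(y^{k+1})-f(y^k)\le\langle v^k,d_k\rangle+\tfrac12\langle Hd_k,d_k\rangle+\beta_kr_k .
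\]
Adding the first inequality of~\eqref{eq:test} yields~\eqref{eq:descent}. Finally, $\varsigma_k\in v^k+Hd_k+\frac\eta2r_kd_k+\partial g(y^{k+1})$, which yields~\eqref{eq:resid}.
\end{proof}

\begin{lemma}\label{lem:cycle}
Suppose that Assumption~\ref{as:S1} holds, and let $\E_j$ be the expectation conditional on the previous cycles. Then
\[
\E_j\sum_{k=1}^T\cR(y^k)^{3/2}\le12\sqrt\eta\,\big(\varphi(z^j)-\E_j\varphi(z^{j+1})\big).
\]
\end{lemma}
\begin{proof}
There are finitely many sample paths, so all expectations are finite. For a random sequence $(a_k)_{k<T}$ of scalars or vectors, define the norm $[a]=(\E_j\sum_{k<T}\|a_k\|^{3/2})^{2/3}$. Put $\Sigma=\E_j\sum_{k<T}r_k^3$.

The block $S_k$ is independent of $\tilde e_k$, so the conditional mean of $\|e_{k+1}\|^2$ is at most $(1-p_{\min})\beta_k^2$. Jensen's inequality and $e_0=0$ give $[e]\le\sqrt{1-p_{\min}}\,[\beta]$. By H\"older's inequality,
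\[
\sum_{k<T}(R_{k+1}r_k)^{3/2}\le R_T^{3/2}\sum_{k<T}r_k^{3/2}\le T^{3/2}\sum_{k<T}r_k^3 .
\]
Therefore $[\beta]\le\sqrt{1-p_{\min}}\,[\beta]+L_CT\Sigma^{2/3}$. Since $1-\sqrt{1-p_{\min}}\ge p_{\min}/2$, we obtain
\[
[\beta]\le\frac{2L_CT}{p_{\min}}\Sigma^{2/3}=\frac\eta{12}\Sigma^{2/3}.
\]
Now sum~\eqref{eq:descent} and use $\E_j\sum_k\beta_kr_k\le[\beta]\Sigma^{1/3}$. This gives
\[
\E_j\varphi(z^{j+1})\le\E_j\varphi(y^T)\le\varphi(z^j)-\frac\eta{12}\Sigma .
\]
By~\eqref{eq:resid}, the norm of the sequence $(\cR(y^{k+1}))_{k<T}$ is at most $\eta\Sigma^{2/3}$. So the left side in the lemma is at most $\eta^{3/2}\Sigma$, and the claim follows.
\end{proof}

\subsection{Global convergence of Algorithm~\ref{alg}}

\begin{theorem}\label{th:global}
Suppose that Assumptions~\ref{as:main} and~\ref{as:S1} hold. Let $\hat x$ be chosen uniformly from the iterates $x^{j,k}$ with $0\le j<J$ and $1\le k\le T$.
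\begin{itemize}
\item[(i)] We have
\[
\E\|\cG(\hat x)\|^{3/2}\le\E\,\cR(\hat x)^{3/2}\le\frac{60\,\Delta}{J}\sqrt{\frac{L_C}{p_{\min}T}} .
\]
In particular, $\Prob(\cR(\hat x)\le\ve)\ge1/2$ for $J=\lceil120\,\Delta\ve^{-3/2}\sqrt{L_C/(p_{\min}T)}\rceil$.
\item[(ii)] Let $\mathcal D$ be uniform, let $T=\lceil8p^{-2}\rceil$, and use the first option of Remark~\ref{rem:cover}. Then these $J$ cycles take at most
\[
18p^{-2}+720\sqrt{L_C}\,\Delta\,(p\ve)^{-3/2}
\]
calls.
\item[(iii)] Let $T=\lceil(2+2\ln n_l)/p_2\rceil$ and use the second option, so that every block is sampled from $\mathcal D$. Then these $J$ cycles take at most $2T+240\sqrt{L_CT/p_{\min}}\,\Delta\ve^{-3/2}$ calls in expectation.
\end{itemize}
\end{theorem}
\begin{proof}
(i) Summing Lemma~\ref{lem:cycle} over $j<J$ gives $\E\,\cR(\hat x)^{3/2}\le12\sqrt\eta\,\Delta/(JT)$, and $12\sqrt{24}<60$. The remaining claims follow from Proposition~\ref{prop:res}(i) and Markov's inequality.

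(ii)--(iii) By Remark~\ref{rem:cover}, a cycle takes at most $2T$ calls, surely in (ii) and in expectation in (iii). Moreover, $2TJ\le2T+240\sqrt{L_CT/p_{\min}}\,\Delta\ve^{-3/2}$. In (ii) we have $T\le9p^{-2}$ and $p_{\min}=p$.
\end{proof}

Under (ii), the expected residual after $K\ge2T$ calls is $\mathcal{O}(p^{-1}K^{-2/3})$, whereas~\eqref{eq:old} gives $\mathcal{O}(p^{-1/2}K^{-1/2})$.

\subsection{Local convergence of Algorithm~\ref{alg}}

The first iteration of a cycle uses exact derivatives. This lets us adapt the local analysis of cubic regularization~\cite{NP06,ZWL18,YZS19,DN22}, once the other iterations are under control.

\begin{theorem}\label{th:local}
Suppose that Assumption~\ref{as:main} holds. Fix any realization of the blocks, and let $\bar x$ be a cluster point of $\{z^j\}$.
\begin{itemize}
\item[(i)] We have $\bar x\in\mathcal S^*$, and $\varphi(z^j)$ decreases to $\varphi(\bar x)$.
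\item[(ii)] Suppose that $\varphi(x)-\varphi(\bar x)\le\kappa\,\cR(x)^{1+q}$ near $\bar x$ for some $\kappa>0$ and $q\in(1/2,1]$. Then all iterates converge to $\bar x$, and $\{z^j\}$ does so with R-order at least $2(1+q)/3>1$.
\item[(iii)] Suppose that $f$ is convex and $\dist(x,\mathcal S^*)\le\kappa\|\cG(x)\|^q$ near $\bar x$ for some $\kappa>0$ and $q\in(1/2,1]$. Then $z^j\to\bar x$ with R-order at least $2q$, and
\[
\dist(z^{j+1},\mathcal S^*)=\mathcal{O}\big(\dist(z^j,\mathcal S^*)^{2q}\big).
\]
\end{itemize}
\end{theorem}
\begin{proof}
(i) Since $\beta_0=L_Cr_0^2\le\eta r_0^2/24$, Lemma~\ref{lem:step} gives
\begin{equation}\label{eq:first}
\varphi(z^{j+1})\le\varphi(x^{j,1})\le\varphi(z^j)-\frac\eta8r_0^3,\qquad \cR(x^{j,1})\le\eta r_0^2,
\end{equation}
where $r_0=\|x^{j,1}-z^j\|$. Hence $\varphi(z^j)$ and $\varphi(x^{j,1})$ decrease to a common limit $\bar\varphi$, and $r_0\to0$. Along a subsequence, $x^{j,1}\to\bar x$ and $\cR(x^{j,1})\to0$. The graph of $\partial g$ is closed, so $\bar x\in\mathcal S^*$. The subgradient inequality and lower semicontinuity give $g(x^{j,1})\to g(\bar x)$ along this subsequence. Thus $\bar\varphi=\varphi(\bar x)$.

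(ii) Put $\Delta_j=\varphi(z^j)-\bar\varphi$. We first bound the length of cycle $j$. From $\|e_{k+1}\|\le\beta_k$ we get $\beta_k\le L_CR_{k+1}^2$. Sum~\eqref{eq:descent} up to $k$ and use $\varphi(y^{k+1})\ge\varphi(z^{j+1})\ge\bar\varphi$. This gives
\[
\frac\eta6r_k^3\le\Delta_j+\frac\eta{24}R_{k+1}^3,\qquad\text{and hence}\qquad r_k\le(6\Delta_j/\eta)^{1/3}+\tfrac23(R_k+r_k).
\]
By induction on $k$, we have $R_T\le c\,\Delta_j^{1/3}$, where $c$ depends only on $T$ and $\eta$.

Let the assumed inequality hold within distance $\epsilon$ of $\bar x$. If $\|x^{j,1}-\bar x\|<\epsilon$, then~\eqref{eq:first} gives
\begin{equation}\label{eq:rec}
\Delta_{j+1}\le\kappa(\eta r_0^2)^{1+q}\le c'\Delta_j^{2(1+q)/3}
\end{equation}
for a constant $c'$. The last expression is at most $\Delta_j/8$ for all large $j$. Choose such a large $j_0$ with $\|z^{j_0}-\bar x\|+2c\Delta_{j_0}^{1/3}<\epsilon$. By induction, all later iterates stay within distance $\epsilon$ of $\bar x$, and $\Delta_j^{1/3}$ is at least halved in each cycle. So the iterates converge to $\bar x$ and $\|z^j-\bar x\|\le2c\Delta_j^{1/3}$ for $j\ge j_0$. The order follows from~\eqref{eq:rec}.

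(iii) Convexity gives $\varphi(x)-\bar\varphi\le\cR(x)\dist(x,\mathcal S^*)\le\kappa\cR(x)^{1+q}$ near $\bar x$, so (ii) applies. Let $x^*$ be the projection of $z^j$ onto $\mathcal S^*$, and put $\delta_j=\|z^j-x^*\|$. We have $\|\varsigma_0+\tilde e_0\|\le\eta r_0^2/3$. By~\eqref{eq:resid} and the monotonicity of $\partial\varphi$,
\[
0\le\langle\xi_0,d_0\rangle+\langle\xi_0,z^j-x^*\rangle\le-\frac\eta6r_0^3+\frac{5\eta}6r_0^2\delta_j .
\]
Thus $r_0\le5\delta_j$, and~\eqref{eq:rec} gives $\Delta_{j+1}=\mathcal{O}(\delta_j^{2(1+q)})$.

If $\delta_j>0$, let $y$ minimize $\varphi+(2\Delta_j/\delta_j)\|\cdot-z^j\|$. Then $\|y-z^j\|\le\delta_j/2$ and $\cR(y)\le2\Delta_j/\delta_j$. For large $j$, the error bound at $y$ gives $\delta_j/2\le\kappa(2\Delta_j/\delta_j)^q$. Hence $\delta_j^{1+q}=\mathcal{O}(\Delta_j^q)$. The two estimates together yield $\delta_{j+1}=\mathcal{O}(\delta_j^{2q})$ and $\Delta_{j+1}=\mathcal{O}(\Delta_j^{2q})$, which proves the claim.
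\end{proof}

The convex result of~\cite{ZQ24} has order at most $q(1+q)$, and it requires $q>(\sqrt5-1)/2$ and the greedy sampling condition. For full-space proximal Newton methods with quadratic regularization, $\dist(\cdot,\mathcal S^*)$ is known to converge R-superlinearly for $q>1/2$~\cite{MYZZ23} and Q-superlinearly for $q>(\sqrt{33}-1)/8$~\cite{LW26}. The nonconvex result of~\cite{ZQ24} assumes an error bound with $q>1$, which can hold only in trivial cases because $\cG$ is Lipschitz~\cite{LW26}. Note that the orders in Theorem~\ref{th:local} are per cycle, not per call.

\section{The Lower Bound for Arbitrary Block Methods}\label{sec:lower}

In this section, we prove the lower bounds. The building block is a box-constrained quadratic program with $m$ layers of variables and an optimality gap of order $m$. At its stationary points, certain hidden coordinates are large in every layer. Following these coordinates through the layers with gradient blocks takes about $m/p$ calls. Decoys prevent a method from reading them off fewer than about $p^{-2}$ Hessian blocks. We then join many such programs in such a way that each one stays invisible until the previous one is solved.

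Joining stages by flat gates, and clipping far-away queries, follow Carmon et al.~\cite{CDHS20}. The use of Gaussian noise to hide a planted vector from matrix--vector products follows Simchowitz et al.~\cite{SER18}. That constraints make quadratic objectives hard for first-order methods was shown in~\cite{HMT26}. The decoys and the percolation argument, which deal with Hessian blocks, appear to be new. The symbols of Section~\ref{sec:method} are reused below with new meanings.

\subsection{A labelled layered graph}

By~\cite{LPS88}, for every prime $D-1\equiv1\pmod 4$ there are arbitrarily large non-bipartite $D$-regular graphs whose nontrivial eigenvalues have modulus at most $2\sqrt{D-1}$. Take $D=1034$. Fix an integer $m\ge8$ and such a graph on $M\ge10^6m$ vertices. Its adjacency matrix divided by $D$, denoted by $P$, is symmetric and doubly stochastic, and
\begin{equation}\label{eq:expander}
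\|P-\mathbf 1\mathbf 1^\top/M\|\le1/16 .
\end{equation}
Put $c_0=(16D)^{-4}/25$ and
\begin{equation}\label{eq:K}
K=\begin{cases}\lfloor c_0\,p^{-1}\min\{m,p^{-1}\}\rfloor,&s\ge2,\\ \lfloor c_0\,p^{-1}m\rfloor,&s=1.\end{cases}
\end{equation}

Let $\Gamma_0$ be the graph on $\{0,\dots,m\}\times[M]$ in which $(t-1,i)$ is joined to $(t,i')$ when $P_{ii'}>0$. We call $t$ the \emph{layer}. A \emph{labelling} gives each vertex $v$ a label $\ell(v)\in[n_l]$, with $\ell(v)\le\lfloor n_l/2\rfloor$ in even layers and $\ell(v)>\lfloor n_l/2\rfloor$ in odd layers. Let $\Gamma$ be the disjoint union of copies of $\Gamma_0$, one for each labelling, and let $V_t$ be its layer $t$. We say that $v$ \emph{lies in} a block $S$ if $I_{\ell(v)}\subseteq S$.

Consider a sequence of blocks $S_1,\dots,S_K$. An edge is \emph{seen} if both of its ends lie in the same $S_k$ for some $k$. The \emph{clusters} are the connected components of the graph formed by all vertices and the seen edges. A cluster is \emph{small} if it has at most $M/16$ vertices, and \emph{large} otherwise. We define the \emph{exposed} sets $\cK_0\subseteq\dots\subseteq\cK_K$ as follows.
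\begin{itemize}
\item $\cK_0$ is the union of the large clusters and the clusters that meet $V_0$.
\item $\cK_k$ is obtained from $\cK_{k-1}$ by adding the cluster of every vertex that lies in $S_k$ and has a neighbor in $\cK_{k-1}$.
\end{itemize}

\begin{lemma}\label{lem:exposure}
For every sequence $S_1,\dots,S_K$, we have $|\cK_K\cap V_{m-1}|\le|V_{m-1}|/625$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:exposure}.
\end{proof}

\subsection{A quadratic function with hidden coordinates}

Let $\cC$ be the set of connected subgraphs of $\Gamma$, not necessarily induced, that have at most $M/16$ vertices. For an integer $d\ge1$, let $\hat\Gamma$ be the disjoint union of one \emph{true} copy of $\Gamma$ and $d$ \emph{decoy} copies of every member of $\cC$. Let $X$ be the vertex set of $\hat\Gamma$, and let $X_v\subseteq X$ consist of all copies of the vertex $v$ of $\Gamma$. We work in $\R^X$, where group $i$ is the union of the sets $X_v$ with $\ell(v)=i$. The restriction of $x$ to $X_v$ is written $x_v$.

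Apply to $\hat\Gamma$ a uniformly random permutation $\pi$ of $X$ that preserves every $X_v$. Let $A$ be the adjacency matrix of the permuted graph divided by $D$, so that $\|A\|\le2$. Let $u_v$ be the coordinate vector that marks the position of the true copy of $v$. With $h=|V_0|^{-1/2}$, define the unit vectors
\[
b_t=h\sum_{v\in V_t}u_v .
\]
For each edge $e=vw$ of $\Gamma$, let $G_e$ have independent standard Gaussian entries on $X_v\times X_w$ and zeros elsewhere. These matrices are independent of each other and of $\pi$. For $\nu>0$, put
\[
W=\frac\nu{\sqrt d}\sum_e(G_e+G_e^\top),\qquad Q(x)=\frac12\langle x,(A+W)x\rangle+\langle b_0,x\rangle .
\]
From now on, $o(1)$ refers to $d\to\infty$ with all other parameters fixed, and it is uniform over all methods.

\begin{lemma}\label{lem:hide}
Suppose that a block method is given $b_0$ and makes at most $K$ calls to $Q$. Then, with probability $1-o(1)$, its output $x$ satisfies $\langle b_{m-1},x\rangle\le\|x\|/21$.
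\end{lemma}
\begin{proof}
We may assume that there are exactly $K$ calls, at points $x^1,\dots,x^K$. Write $x^{K+1}$ for the output.

\emph{Step 1: fixing the blocks.} For each sequence $S_1,\dots,S_K$, consider the method that imitates the given one as long as it follows this sequence, and otherwise finishes the sequence with the point $0$. If the given method violates the conclusion, so does one of these imitations. Their number does not depend on $d$. Hence we may assume that $S_1,\dots,S_K$ are fixed. Let $k_v$ be the least $k$ with $v\in\cK_k$, and let $k_v=K+1$ if there is none. This number is constant on each cluster.

\emph{Step 2: the role of the decoys.} Every small cluster $C$ belongs to $\cC$. Number its true copy $0$ and its decoys $1,\dots,d$. Draw independent uniform indices $\iota_C\in\{0,\dots,d\}$. Let $\pi_\iota$ exchange copy $0$ with copy $\iota_C$ for every small cluster $C$. We may generate $\pi$ as $\pi'\circ\pi_\iota$, where $\pi'$ has the law of $\pi$ and is independent of $\iota$.

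Reveal $\pi'$ and the matrices $G_e$ of the seen edges to the method, and condition on these and on its seed. For $v$ in a large cluster, $u_v$ is now known. For $v$ in a small cluster $C$, the index $\iota_C$ selects $u_v$ from $d+1$ known orthonormal vectors. If the unseen edges of the true copy are deleted from $\hat\Gamma$, then $\pi_\iota$ is an automorphism of what remains. Therefore
\[
A+W=Y+\frac\nu{\sqrt d}\sum_{e=vw\text{ unseen}}(Z_e+Z_e^\top),\qquad Z_e=\gamma\,u_vu_w^\top+G_e,\qquad\gamma=\frac{\sqrt d}{\nu D},
\]
where $Y$ is known. No $Z_e$ enters any of the Hessian blocks that are returned.

\emph{Step 3: a stronger oracle.} Let $\Pi_v^k$ be the orthogonal projector onto the span of $x_v^1,\dots,x_v^{\min\{k,k_v\}}$. For an unseen edge $e=vw$, put $k_e=\max\{k_v,k_w\}$ and define subspaces of $\R^{X_v\times X_w}$ by
\[
E_e^k=\{\Pi_v^kB+B'\Pi_w^k:\ B,B'\in\R^{X_v\times X_w}\}\quad(0\le k<k_e),\qquad E_e^k=\R^{X_v\times X_w}\quad(k\ge k_e),
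\]
and $E_e^{-1}=\{0\}$. They increase with $k$. In round $k=0,\dots,K$, the method first submits $x^k$ (if $k\ge1$). It is then told the indices $\iota_C$ of the small clusters with $k_v=k$. For every unseen $e$, it is also told the projection $y_{e,k}$ of $Z_e$ onto $E_e^k\cap(E_e^{k-1})^\perp$, taken in the Frobenius inner product.

This information determines $b_0$ and the answer to call $k$. Indeed, $Z_e$ is known if $k\ge k_e$. Otherwise, by symmetry, let $k_v>k$. Then $(x_v^k)^\top Z_e$ is known, which gives the contributions of $e$ to the value and to the gradient on $X_w$. The vector $Z_ex_w^k$ is needed only if $v$ lies in $S_k$. In that case $k_w\ge k$, since otherwise $v\in\cK_k$. So $Z_ex_w^k$ is known as well.

Let $\mathcal F_k$ be generated by all indices $\iota_C$ and the information of rounds $0,\dots,k$. For $k\ge1$, the subspaces of round $k$ are $\mathcal F_{k-1}$-measurable and orthogonal to the earlier ones. Hence, given $\mathcal F_{k-1}$, the $y_{e,k}$ are independent Gaussian vectors with identity covariance on their subspaces. Their means $\mu_{e,k}$ are the projections of $\gamma u_vu_w^\top$. For $k<k_e$, the projection of $B$ onto $E_e^k$ is $B-(I-\Pi_v^k)B(I-\Pi_w^k)$, so
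\begin{equation}\label{eq:mean}
\|\mu_{e,k}\|_F^2\le\gamma^2\big(\|\Pi_v^ku_v\|^2+\|\Pi_w^ku_w\|^2\big).
\end{equation}
Let $y_k$ and $\mu_k$ be the vectors that collect $y_{e,k}$ and $\mu_{e,k}$ over the unseen edges with $k<k_e$.

\emph{Step 4: change of measure.} Let $\Prob$ be the law of this process. Let $\Prob_0$ be the law of the same process with every $\mu_k$ replaced by zero in the generation of $y_k$. Under $\Prob_0$, what the method is told depends only on the indices already revealed. Hence, if $k_v\ge1$, the points $x^1,\dots,x^{k_v}$ are independent of $u_v$. Since $\Pi_v^k$ has rank at most $K+1$, and is zero if $k_v=0$,
\begin{equation}\label{eq:null}
\E_0\|\Pi_v^ku_v\|^2\le\frac{K+1}{d+1}\qquad\text{for all }v\text{ and }k\le K+1 .
\end{equation}
By~\eqref{eq:mean}, $\E_0\|\mu_k\|^2$ is bounded by a constant that depends neither on $d$ nor on the method.

The two laws agree on $\mathcal F_0$. The density $\mathcal L_k$ of $\Prob$ with respect to $\Prob_0$ on $\mathcal F_k$ satisfies
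\[
\mathcal L_k=\mathcal L_{k-1}\exp\big(\langle\mu_k,y_k\rangle-\tfrac12\|\mu_k\|^2\big),\qquad\mathcal L_0=1 .
\]
Call a nonnegative random variable \emph{tight} if it is bounded in probability, uniformly in $d$ and in the method. For $\Omega\in\mathcal F_k$ and $R>0$, we have
\begin{equation}\label{eq:contig}
\Prob(\Omega)\le\Prob(\mathcal L_k>R)+R\,\Prob_0(\Omega).
\end{equation}
Suppose that $\mathcal L_{k-1}$ is tight under $\Prob$. The variable $\|\mu_k\|$ is $\mathcal F_{k-1}$-measurable and tight under $\Prob_0$, so it is tight under $\Prob$ by~\eqref{eq:contig}. Under $\Prob$, given $\mathcal F_{k-1}$, the exponent above is Gaussian with mean $\frac12\|\mu_k\|^2$ and variance $\|\mu_k\|^2$. Thus $\mathcal L_k$ is tight under $\Prob$. By induction, so is $\mathcal L_K$.

The projectors $\Pi_v^{K+1}$ are $\mathcal F_K$-measurable. By~\eqref{eq:null} and~\eqref{eq:contig}, the variable $\zeta:=\max_v\|\Pi_v^{K+1}u_v\|$ tends to zero in $\Prob$-probability, uniformly in the method. For $v\notin\cK_K$, the output $x=x^{K+1}$ satisfies $|\langle u_v,x\rangle|\le\zeta\|x_v\|$. The Cauchy--Schwarz inequality and Lemma~\ref{lem:exposure} now give
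\[
\langle b_{m-1},x\rangle\le h\,|\cK_K\cap V_{m-1}|^{1/2}\|x\|+\zeta h\sum_{v\in V_{m-1}}\|x_v\|\le\Big(\frac1{25}+\zeta\Big)\|x\| .\qedhere
\]
\end{proof}

\subsection{The hard problem and its properties}

Let $\cB\subset\R^X$ be the box in which the coordinates of layers $0,\dots,m-2$ range over $[0,h]$, and those of layers $m-1$ and $m$ range over $[0,mh]$. Let $\Lambda$ be the diagonal matrix with entries $1/2$ on layers $0,\dots,m-2$ and entries $1$ on the last two layers. Neither $\cB$ nor $\Lambda$ is random.

Fix smooth functions $\chi,\rho:\R\to[0,1]$ such that $\chi=1$ on $(-\infty,4]$ and $\chi=0$ on $[5,\infty)$, while $\rho$ is nondecreasing, $\rho=0$ on $(-\infty,1/4]$ and $\rho=1$ on $[1/2,\infty)$. Put $\sigma(y)=\chi(\|y\|/m)\,y$, so that $\|\sigma(y)\|\le5m$.

Take $J$ independent copies $(A_j,W_j,b_{j,t},Q_j)$ of the random data, which we call \emph{stages}. For $x=(x_{(1)},\dots,x_{(J)})\in(\R^X)^J$, define
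\[
\rho_1=1,\qquad\rho_{j+1}=\rho\big(\langle b_{j,m-1},\sigma(x_{(j)})\rangle/m\big),\qquad\Phi(x)=\sum_{j=1}^J\rho_j\,Q_j(\sigma(x_{(j)})).
\]
Group $i$ now consists of the coordinates with label $i$ in all stages. We write $\nabla_j$ for the gradient in $x_{(j)}$. A superscript $\circ$ indicates that all $W_j$ are replaced by zero.

Suppose that all $\|W_j\|\le1$. The $j$th term of $\Phi$ has the form $m^2\phi_j(x_{(j-1)}/m,x_{(j)}/m)$. The derivatives of $\phi_j$ up to order three are bounded by an absolute constant, because the same is true of the map $y\mapsto\chi(\|y\|)y$. Also, $\Phi-\Phi^\circ$ is linear in the $W_j$. So there is an absolute constant $C_0\ge4$ such that
\begin{equation}\label{eq:C0}
\|\nabla_j\Phi\|\le C_0m,\qquad\|\nabla_j(\Phi-\Phi^\circ)\|\le C_0m\max_i\|W_i\| .
\end{equation}
Fix a smooth nondecreasing $\omega$ with $\omega=0$ on $(-\infty,3]$ and $\omega'=C_0$ on $[4,\infty)$. The hard function is
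\begin{equation}\label{eq:F}
F(x)=\sum_{j=1}^J\Big(\frac12\langle x_{(j)},\Lambda x_{(j)}\rangle+m^2\omega(\|x_{(j)}\|/m)\Big)-\Phi(x).
\end{equation}
We also use the quadratic variant
\begin{equation}\label{eq:Fq}
J=1,\qquad F(x)=\frac12\langle x,\Lambda x\rangle-Q_1(x).
\end{equation}

A standard Gaussian matrix with at most $k$ rows and columns has norm at most $3\sqrt k$ with probability at least $1-e^{-k/2}$~\cite[Theorem II.13]{DS01}. Since $|X_v|\le2d|\cC|$, we can fix $\nu>0$, independent of $d$, such that with probability $1-o(1)$,
\begin{equation}\label{eq:noise}
\max_j\|W_j\|\le\frac1{100\,C_0m}.
\end{equation}

\begin{lemma}\label{lem:land}
Suppose that~\eqref{eq:noise} holds, and let $F$ be given by~\eqref{eq:F} or~\eqref{eq:Fq}. There is an absolute constant $C_1\ge1$ such that the following statements hold.
\begin{itemize}
\item[(i)] $\nabla F$ is $C_1$-Lipschitz and $\nabla^2F$ is $(C_1/m)$-Lipschitz.
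\item[(ii)] $F(0)=0$, and $F\ge-3mJ$ on $\cB^J$.
\item[(iii)] If $x\in\cB^J$ and $\dist(0,\nabla F(x)+N_{\cB^J}(x))\le1/100$, then $\|x_{(J)}\|\le2m+1$ and $\langle b_{J,m-1},x_{(J)}\rangle\ge0.8m$.
\end{itemize}
\end{lemma}
\begin{proof}
(i) This is clear for~\eqref{eq:Fq}. In~\eqref{eq:F}, each term has second derivative $\mathcal{O}(1)$ and third derivative $\mathcal{O}(1/m)$. The terms with even $j$ depend on disjoint sets of variables, and so do those with odd $j$. Hence the bounds do not grow with $J$.

(ii) Fix a stage and drop its index. Write a point of $\cB$ as $a+z$, where $a$ is supported on the true coordinates and $z$ on the decoys. The matrix $A$ has no entries between these two sets. Let $a_t\in\R^{V_t}$ be the part of $a$ in layer $t$. Then $\|a_t\|\le1$ for $t\le m-2$ and $\|a_t\|\le m$ otherwise, so $\|a\|\le2m$.

On a single decoy, the layers $z_t\in\R^M$ of $z$ are nonnegative and have at most $M/16$ nonzero entries. By~\eqref{eq:expander},
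\[
\langle z_{t-1},Pz_t\rangle\le\frac{\|z_{t-1}\|_1\|z_t\|_1}M+\frac1{16}\|z_{t-1}\|\|z_t\|\le\frac18\|z_{t-1}\|\|z_t\| .
\]
Summing over layers and decoys gives
\begin{equation}\label{eq:decoy}
0\le\langle z,Az\rangle\le\tfrac14\|z\|^2 .
\end{equation}
Let $\bar P$ act as $P$ on each copy of $\Gamma_0$, and let $\mathbf h=h\mathbf 1\in\R^{V_t}$, which is a unit vector. Then
\[
Q^\circ(a)=\langle\mathbf h,a_0\rangle+\sum_{t=1}^m\langle a_{t-1},\bar Pa_t\rangle\le1+(m-2)+m+\tfrac12\|a_{m-1}\|^2+\tfrac12\|a_m\|^2 .
\]
Together with~\eqref{eq:decoy}, this shows that every $y=a+z\in\cB$ satisfies
\[
\tfrac12\langle y,\Lambda y\rangle-Q^\circ(y)\ge\tfrac18\|z\|^2-2m .
\]
In~\eqref{eq:Fq}, the noise changes the value by at most $\frac12\|W\|(4m^2+\|z\|^2)\le m+\frac18\|z\|^2$. In~\eqref{eq:F}, we have $0\le\rho_jQ_j^\circ(\sigma(y))\le Q_j^\circ(y)$, because $Q_j^\circ$ has nonnegative coefficients. There the noise contributes at most $\frac12\|W_j\|(5m)^2\le m$ per stage. This proves (ii).

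(iii) \emph{Step 1: the point lies in the unclipped region.} The hypothesis implies that, for every $j$,
\[
\langle\nabla_jF(x),x_{(j)}-y\rangle\le\|x_{(j)}-y\|/100\qquad\text{for all }y\in\cB .
\]
Consider~\eqref{eq:F}. If $\|x_{(j)}\|\ge4m$, then~\eqref{eq:C0} and the choice of $\omega$ give $\langle\nabla_jF(x),x_{(j)}\rangle\ge\frac12\|x_{(j)}\|^2$. This contradicts the inequality for $y=0$. For~\eqref{eq:Fq}, take $y=a$ and use~\eqref{eq:decoy}. This gives $\frac14\|z\|\le\frac1{100}+\|W\|(2m+\|z\|)$, so $\|z\|\le1$. In both cases, $\|x_{(j)}\|<4m$ for all $j$.

It follows from~\eqref{eq:noise}, using~\eqref{eq:C0} in the first case, that $\|\nabla_j(F-F^\circ)(x)\|\le1/100$. So for each $j$ there is a vector $e$ with
\begin{equation}\label{eq:e}
e\in\nabla_jF^\circ(x)+N_\cB(x_{(j)}),\qquad\|e\|\le1/50 .
\end{equation}
Since $\sigma$ is the identity near every $x_{(i)}$, and $Q^\circ_{j+1}\ge0$ on $\cB$, we have
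\[
\nabla_jF^\circ(x)=(\Lambda+\alpha I)x_{(j)}-\rho_j(A_jx_{(j)}+b_{j,0})-\alpha'b_{j,m-1}
\]
with $\alpha,\alpha'\ge0$. Here $\alpha$ comes from $\omega$ and $\alpha'$ from $\rho_{j+1}$. Write $x_{(j)}=a+z$, and test~\eqref{eq:e} in the feasible direction $-z$. By~\eqref{eq:decoy}, we get $\frac14\|z\|^2\le\|z\|/50$. Hence $\|x_{(j)}\|\le2m+1<3m$, and therefore $\alpha=0$.

It remains to show that $\rho_j=1$ implies $\tau:=\langle b_{j,m-1},x_{(j)}\rangle\ge0.8m$. Then $\rho_{j+1}=1$, and (iii) follows by induction from $\rho_1=1$. So let $\rho_j=1$.

\emph{Step 2: layers $0,\dots,m-2$ are nearly at their upper bounds.} Put $\delta_t=\mathbf h-a_t\ge0$ for $0\le t\le m-2$, and $\delta_{-1}=0$. If $v\in V_t$ and $(\delta_t)_v>0$, then the upper bound at $v$ is inactive, and~\eqref{eq:e} gives
\[
e_v\le\tfrac12(a_t)_v-h+(\bar P\delta_{t-1})_v .
\]
Here $e_v=\langle u_v,e\rangle$, and we dropped the term $-(\bar Pa_{t+1})_v\le0$. Equivalently,
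\begin{equation}\label{eq:delta}
(\delta_t)_v\le2(\bar P\delta_{t-1})_v-h-2e_v .
\end{equation}
Restrict all vectors to the true coordinates of one copy of $\Gamma_0$, and let $\epsilon$ be the norm of the restriction of $e$. We claim that $\|\delta_t\|\le8\epsilon$ on this copy. If $8\epsilon>h\sqrt M$, this holds because the entries of $\delta_t$ lie in $[0,h]$. Otherwise, we show by induction that $\|\delta_t\|\le4\epsilon$. If $\|\delta_{t-1}\|\le4\epsilon$, then the mean entry of $\delta_{t-1}$ is at most $4\epsilon/\sqrt M\le h/2$. So~\eqref{eq:delta} gives, for every $v$,
\[
0\le(\delta_t)_v\le2\big|((P-\mathbf 1\mathbf 1^\top/M)\delta_{t-1})_v\big|+2|e_v| .
\]
By~\eqref{eq:expander}, $\|\delta_t\|\le\frac18\|\delta_{t-1}\|+2\epsilon\le4\epsilon$. This proves the claim. Summing squares over the copies yields $\|\delta_{m-2}\|\le8\|e\|\le0.16$.

\emph{Step 3: the last two layers.} Put $w_1=m\mathbf h-a_{m-1}$ and $w_2=m\mathbf h-a_m$. These vectors are nonnegative and have norm at most $m$, and $w=(w_1,w_2)$ is a feasible direction. Using~\eqref{eq:e} and $\bar P\mathbf h=\mathbf h$, we obtain
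\begin{align*}
\frac{\sqrt2\,m}{50}\ge-\langle\nabla_jF^\circ(x),w\rangle
&\ge\langle\bar Pa_{m-2},w_1\rangle+\langle\bar Pa_m-a_{m-1},w_1\rangle+\langle\bar Pa_{m-1}-a_m,w_2\rangle\\
&=\langle\mathbf h-\bar P\delta_{m-2},w_1\rangle+\|w_1\|^2+\|w_2\|^2-2\langle w_1,\bar Pw_2\rangle\\
&\ge m-\tau-0.16m .
\end{align*}
Hence $\tau\ge0.8m$.
\end{proof}

\begin{lemma}\label{lem:chain}
Let $F$ be given by~\eqref{eq:F} or~\eqref{eq:Fq}, and let a block method make fewer than $J(K+1)$ calls to $F$. Then, with probability $1-o(1)$, its output $x$ satisfies $\langle b_{J,m-1},x_{(J)}\rangle\le\|x_{(J)}\|/21$.
\end{lemma}
\begin{proof}
For~\eqref{eq:Fq}, this is Lemma~\ref{lem:hide}. Consider~\eqref{eq:F}. After adding idle calls, the method produces points $x^1,\dots,x^{J(K+1)}$, the last of which is the output. Divide them into $J$ consecutive periods of length $K+1$. Consider the modified run in which the calls of period $j$ are answered with $\rho_{j+1},\dots,\rho_J$ replaced by zero.

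In this run, the answers before period $j$ do not involve the random data of stage $j$. The answers in period $j$ involve these data only through
\[
Q_j(\sigma(y))=\chi^2Q_j(y)+(\chi-\chi^2)\langle b_{j,0},y\rangle,\qquad\chi=\chi(\|y\|/m),\quad y=x_{(j)} .
\]
By the product rule, each such answer can be computed from the other stages, the vector $b_{j,0}$ and one call to $Q_j$. The other stages are independent of stage $j$ and can be treated as part of the seed. Thus, for $k\le j(K+1)$, the vector $x^k_{(j)}$ is the output of a method as in Lemma~\ref{lem:hide}. By a union bound, with probability $1-o(1)$,
\[
\langle b_{j,m-1},x^k_{(j)}\rangle\le\|x^k_{(j)}\|/21\qquad\text{for all }j\le J\text{ and }k\le j(K+1).
\]
On this event, let $x^k$ belong to period $j$. Then $\langle b_{i,m-1},\sigma(x^k_{(i)})\rangle\le5m/21<m/4$ for all $i\ge j$. So $\rho_{j+1},\dots,\rho_J$ vanish near $x^k$, and the modified answer is the true one. By induction on $k$, the two runs coincide on this event. The case $j=J$, $k=J(K+1)$ is the claim.
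\end{proof}

\subsection{The optimal complexity}

\begin{proof}[Proof of Theorem~\ref{th:main}]
\emph{Upper bounds.} A full gradient costs $\lceil1/p\rceil$ calls. A proximal gradient step $x\mapsto x^+$ with step size $1/L_g$ decreases $\varphi$ by at least $\frac{L_g}2\|x^+-x\|^2$, and $\cR(x^+)\le2L_g\|x^+-x\|$. Hence the shortest of the first $\lceil8L_g\Delta/\ve^2\rceil$ steps ends at an $\ve$-stationary point. This gives $N(\ve)\lesssim L_g\Delta/(p\ve^2)$ for every $s$. The second bound in (i) is Theorem~\ref{th:global}(ii). By Proposition~\ref{prop:res}(i), both bounds apply to $\cG$.

\emph{Scaling.} Put $\ve'=200\ve$. For $\lambda>0$, let
\[
f(x)=\frac{\ve'^2}\lambda F\Big(\frac{\lambda x}{\ve'}\Big),\qquad x^0=0,
\]
and let $g$ be the indicator function of $(\ve'/\lambda)\cB^J$. On the event~\eqref{eq:noise}, Lemma~\ref{lem:land} shows that Assumption~\ref{as:main} holds provided
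\begin{equation}\label{eq:cond}
C_1\lambda\le L_g,\qquad\frac{3mJ\ve'^2}\lambda\le\Delta,\qquad\frac{C_1\lambda^2}{m\ve'}\le L_C .
\end{equation}
The last condition is not needed for the quadratic variant.

Let $\hat x$ be a successful output and $\hat y=\lambda\hat x/\ve'$. If $\cR(\hat x)\le\ve$, then $\hat y$ satisfies the hypothesis of Lemma~\ref{lem:land}(iii). If instead $\|\cG(\hat x)\|\le\ve$ and $L_g\le1$, then $\lambda\le1$, and Proposition~\ref{prop:res}(ii) gives a point within distance $1$ of $\hat y$ that satisfies this hypothesis. In both cases,
\[
\langle b_{J,m-1},\hat y_{(J)}\rangle\ge0.8m-1>\frac{2m+2}{21}\ge\frac{\|\hat y_{(J)}\|}{21}.
\]
By Lemma~\ref{lem:chain}, a method with fewer than $J(K+1)$ calls therefore fails with probability $1-o(1)$, also conditionally on~\eqref{eq:noise}. For large $d$, it must fail with probability greater than $1/2$ on some fixed admissible problem. Thus~\eqref{eq:cond} implies
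\begin{equation}\label{eq:JK}
N(\ve)\ge J(K+1).
\end{equation}

\emph{Choice of the parameters.} Put $U=L_g\Delta/\ve^2$ and $U'=\sqrt{L_C/p}\,\Delta\ve^{-3/2}$.

First use the quadratic variant with $\lambda=L_g/C_1$ and $m=\lfloor\lambda\Delta/(3\ve'^2)\rfloor$. If $C$ is large enough, then $m\ge8$ and $m\asymp U$. For $s=1$, \eqref{eq:K} and~\eqref{eq:JK} give $N(\ve)\gtrsim U/p$, which proves (ii). For $s\ge2$, they give
\begin{equation}\label{eq:lb1}
N(\ve)\gtrsim p^{-1}\min\{U,p^{-1}\}.
\end{equation}

Next, for $s\ge2$, use~\eqref{eq:F} with
\[
m=\lceil8/p\rceil,\qquad\lambda=\min\Big\{\frac{L_g}{C_1},\sqrt{\frac{m\ve'L_C}{C_1}}\Big\},\qquad J=\Big\lfloor\frac{\lambda\Delta}{3m\ve'^2}\Big\rfloor .
\]
These values satisfy~\eqref{eq:cond}, and $\lambda\Delta/(3m\ve'^2)\asymp p\min\{U,U'\}$. If $J\ge1$, then $K+1\ge c_0p^{-2}$ and~\eqref{eq:JK} give
\begin{equation}\label{eq:lb2}
N(\ve)\gtrsim p^{-1}\min\{U,U'\}.
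\end{equation}
If $J=0$, then $\min\{U,U'\}\lesssim\min\{U,p^{-1}\}$, and~\eqref{eq:lb2} follows from~\eqref{eq:lb1}. Adding~\eqref{eq:lb1} and~\eqref{eq:lb2} gives $N(\ve)\gtrsim p^{-1}\min\{U,p^{-1}+U'\}$, which proves (i).
\end{proof}

\begin{remark}\label{rem:lazy}
A full gradient costs $\lceil1/p\rceil$ calls and a full Hessian at most $8p^{-2}$. This has two consequences, for which we take $L_g$ so large that the second term in Theorem~\ref{th:main}(i) is the smaller one.
\begin{enumerate}
\item For $g=0$, the method of~\cite[Theorem 4.1]{CLLZ26} costs $\mathcal{O}(\bar d+\bar d^{1/3}\sqrt{L_C}\Delta\ve^{-3/2})$ gradients when a Hessian costs $\bar d$ gradients. With $\bar d\asymp1/p$, it needs $\mathcal{O}(p^{-2}+p^{-4/3}\sqrt{L_C}\Delta\ve^{-3/2})$ calls. So box constraints raise the complexity by a factor of order at least $p^{-1/6}$ as $\ve\to0$.
\item Let $\bar d$ be a positive integer, and take $s=2$ and $n_l=2\bar d$. A method with $n_g$ gradients and $n_H$ Hessians gives a block method with at most $8\bar d(n_g+\bar dn_H)$ calls. Hence every randomized method for box-constrained problems of arbitrary dimension has worst-case cost
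\[
n_g+\bar d\,n_H\gtrsim\bar d+\bar d^{1/2}\sqrt{L_C}\,\Delta\ve^{-3/2}.
\]
Thus the lazy Hessian bound of~\cite{DCJ23}, which is not optimal for smooth problems, cannot be improved for composite ones.
\end{enumerate}
\end{remark}

\section{Conclusions}\label{sec:conc}

We determined the dimension-free complexity of block second-order methods for nonconvex composite minimization. With one group per block, the order $p^{-1}\ve^{-2}$ of SBCPNM cannot be improved. With two or more groups and a Lipschitz Hessian, the optimal order for small $\ve$ is $(p\ve)^{-3/2}$. It is attained by a stochastic method that also converges superlinearly over its cycles under the conditions of Theorem~\ref{th:local}.

The results are theoretical, and three questions remain open. First, the groups in our hard problems are extremely large, so better bounds may hold in a fixed dimension or for groups of size one. Second, when every block is sampled independently, our upper bound has a logarithmic factor in $n_l$ that the lower bound lacks. Third, we do not know whether the optimal number of calls can be reached with the storage and the arithmetic cost per iteration of SBCPNM.

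\appendix

\section{Proof of Lemma~\ref{lem:exposure}}\label{app:exposure}

\begin{proof}
The graph $\Gamma$ contains every labelling of $\Gamma_0$ exactly once, and its copies are exposed separately. So we may label $\Gamma_0$ uniformly at random, and it suffices to show that $\Prob(w\in\cK_K)\le1/625$ for each vertex $w$ in layer $m-1$. Put $\theta=25c_0=(16D)^{-4}$.

The labels are independent, and each is uniform on at least $n_l/3$ values. Hence a vertex lies in $S_k$ with probability at most $3p$. If $s\ge2$, an edge is seen with probability at most $9p^2K\le\theta$. If $s=1$, no edge is seen, because its ends have different labels. Among any $i$ edges of a simple path, at least $i/2$ are pairwise disjoint. So these $i$ edges are all seen with probability at most $\theta^{i/2}$. Also, at most $(2D)^L$ paths with $L$ edges end at a given vertex.

\emph{Large clusters.} The cluster $C(v)$ of a vertex $v$ has expected size at most $\sum_{L\ge0}(2D\theta^{1/2})^L\le2$. Thus $\sum_v|C(v)|$ has mean at most $2(m+1)M$. This sum exceeds $(M/16)^2$ if there is a large cluster. By Markov's inequality, this happens with probability at most $512(m+1)/M\le10^{-3}$.

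\emph{Paths from layer $0$.} Suppose that no cluster is large. We claim that every vertex of $\cK_k$ is the end of a simple path in $\cK_k$ that starts in layer $0$ and whose steps can be marked as follows. Each step is either marked \emph{seen} and uses a seen edge, or is marked \emph{timed} and arrives at a vertex lying in some $S_i$ with $i\le k$. The indices $i$ of the timed steps strictly increase along the path.

For $k=0$, the claim holds with seen steps only. If a cluster is added in round $k$, it contains a vertex $v$ that lies in $S_k$ and has a neighbor in $\cK_{k-1}$. Take the path to that neighbor, make a timed step to $v$, and continue along a simple path of seen edges in the cluster. The result is simple because the cluster is disjoint from $\cK_{k-1}$. This proves the claim.

A path from layer $0$ to $w$ has $L\ge m-1$ steps. Fix such a path and a marking with $i$ timed steps. If $i\ge L/2$, then $i\ge m/3$. Since $pK\le c_0m$, the timed steps are valid with probability at most
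\[
\binom Ki(3p)^i\le\Big(\frac{3epK}i\Big)^i\le(9ec_0)^i\le\theta^{L/2}.
\]
If $i<L/2$, the seen steps are valid with probability at most $\theta^{L/4}$. There are at most $(2D)^L$ paths and $2^L$ markings. Therefore
\[
\Prob(w\in\cK_K)\le10^{-3}+\sum_{L\ge7}(4D)^L\theta^{L/4}=10^{-3}+\sum_{L\ge7}4^{-L}<\frac1{625}.\qedhere
\]
\end{proof}

\end{document}
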